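# Nonconvex Finite Sums from Anonymous Stochastic Gradients: A Curvature Independent Rate with the Optimal Exponent 5/4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an $\epsilon$-stationary point of an average of $n$ individually smooth nonconvex functions, when each oracle call returns the gradient of one random component at one point and hides its index. We give an algorithm that, in exact arithmetic, uses $\tilde O(n^2+n^{5/4}\epsilon^{-2})$ calls on every complete Riemannian manifold, independently of curvature and dimension. For every $\gamma>0$ and all large $n$, we show that any randomized algorithm needs $\Omega(n^2+n^{5/4-\gamma}\epsilon^{-2})$ calls in high-dimensional Euclidean space. The optimal exponent is therefore $5/4$. It was previously known only to lie between $1/2$ and $2$. If the oracle also returns the sampled function value, we prove the weaker lower bound $\tilde\Omega(n^2+n\epsilon^{-2})$, which still rules out the $\sqrt n$ rate of R-SPIDER.

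## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathcal M}\ f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal M$ is a complete Riemannian manifold and each $f_i$ is geodesically $L$-smooth. The goal is a point with $\|\nabla f(x)\|\le\epsilon$.

Zhang, Zhang and Sra [15] showed that R-SPIDER finds such a point with $O(n+\sqrt n/\epsilon^2)$ component gradients, whatever the curvature. The oracle defined in their paper receives one point, draws its own sample, and reports the sampled value and gradient. Their algorithm uses more than this definition provides. It evaluates one sample at two points, and it periodically enumerates all $n$ components. Both operations are available under the usual incremental oracle, for which their rate is optimal [8, 11]. Neither is available when gradients arrive without labels.

This raises the question of how much finite-sum structure is worth to an algorithm that has only the oracle of stochastic gradient descent. One can recover a full gradient from $\tilde O(n^2)$ anonymous samples by rounding empirical frequencies [4], so gradient descent costs $\tilde O(n^2/\epsilon^2)$. To our knowledge, this is the best previous bound of order $\epsilon^{-2}$. The known lower bounds give only $\Omega(n^2+\sqrt n/\epsilon^2)$ [1, 11], and leave open that anonymity has only a one-time cost. We show that neither bound is tight.

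**Contributions.**

- We give an algorithm for anonymous gradients with complexity $\tilde O(n^2+n^{5/4}/\epsilon^2)$. It needs no bound on variance, curvature or diameter, but it does use exact arithmetic.
- We prove that the exponent $5/4$ is optimal among dimension-free guarantees for this oracle. The lower bound covers all randomized algorithms. In particular, at high accuracy, no method for anonymous gradients matches even the $n/\epsilon^2$ cost of full gradient descent with indices.
- When sampled function values are also returned, we prove the lower bound $\tilde\Omega(n^2+n/\epsilon^2)$. For this oracle we do not determine the exponent, which lies in $[1,5/4]$.
- For gradient dominated objectives with condition number $\kappa$, we obtain the upper bound $\tilde O((n^2+n^{5/4}\kappa)\log(1/\epsilon))$.

| Oracle | Upper bound | Lower bound |
|---|---|---|
| Index chosen by the algorithm [8, 11, 15] | $O(n+n^{1/2}/\epsilon^2)$ | $\Omega(n+n^{1/2}/\epsilon^2)$ |
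| Anonymous, from previous work [1, 4, 11] | $\tilde O(n^2/\epsilon^2)$ | $\Omega(n^2+n^{1/2}/\epsilon^2)$ |
| Anonymous gradients, this work | $\tilde O(n^2+n^{5/4}/\epsilon^2)$ | $\Omega(n^2+n^{5/4-\gamma}/\epsilon^2)$ |
| Anonymous values and gradients, this work | $\tilde O(n^2+n^{5/4}/\epsilon^2)$ | $\tilde\Omega(n^2+n/\epsilon^2)$ |

*Table 1: Calls needed for $\|\nabla f\|\le\epsilon$ with individually smooth components. The smoothness constant and initial gap are set to one. Lower bounds hold for large $n$, small $\epsilon$, unrestricted dimension and any fixed $\gamma>0$.*

### 1.1 Related Work

**Variance reduction.** Nonconvex SVRG has rate $n^{2/3}/\epsilon^2$ [13], and its Riemannian version was analyzed with a curvature factor [14]. Recursive estimators [8, 10] reach $\sqrt n/\epsilon^2$, also on manifolds [15, 16]. Peng, Tang and Jia [11] proved the matching lower bound for individually smooth components and arbitrary randomized algorithms. All these methods subtract two gradients known to come from the same component.

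**Finite sums without indices.** Arjevani [1] proved that $\Omega(n^2)$ samples are necessary at high accuracy. The closest work is that of Arjevani, Daniely, Jegelka and Lin [4], whose rounding estimator is our Lemma 1. Their algorithm treats convex sums and evaluates each hidden sample at two points. Our oracle allows one point per sample.

**Techniques.** Our lower bound places a new one-dimensional construction inside a chain of hidden directions in the style of [3, 6]. The construction matches moments of integer multiplicities, an idea from lower bounds for counting distinct elements [12]. Our algorithm borrows three devices:

- dyadic summation [7], which was combined with SPIDER in [5];
- estimation of gradient differences by integrating Hessian-vector products [2];
- smoothing by a partition of unity, as in Lipschitz extension [9].

## 2 Preliminaries

We write $\mathrm{Exp}_x$ for the exponential map. We write $\Gamma_x^y$ for parallel transport along a path from $x$ to $y$ that is specified in context. It is a linear isometry. Throughout, $n\ge2$.

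**Function classes.**

**Definition 1 (Smoothness).** A differentiable function $h$ is geodesically $L$-smooth if $\|\Gamma_y^x\nabla h(y)-\nabla h(x)\|\le L\|v\|$ whenever $y=\mathrm{Exp}_x(v)$. The transport is along $t\mapsto\mathrm{Exp}_x(tv)$.

Transported gradients are then $L$-Lipschitz in arc length along any broken geodesic. Integration gives
$$h(\mathrm{Exp}_x(v))\le h(x)+\langle\nabla h(x),v\rangle+\tfrac L2\|v\|^2.\tag{2}$$

**Definition 2 (Gradient domination).** The function $f$ is $\tau$-gradient dominated if $f(x)-\inf f\le\tau\|\nabla f(x)\|^2$ for all $x$. We set $\kappa=2L\tau$.

**Oracles.** Given $x$, the *anonymous gradient oracle* draws a fresh uniform index $i\in\{1,\dots,n\}$ and returns only $\nabla f_i(x)$. The *anonymous first-order oracle* returns $(f_i(x),\nabla f_i(x))$. Different components may agree on open sets, so an answer need not identify its component.

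Algorithms know $n$ and the problem parameters. They may be randomized and may query arbitrary points. Answers and arithmetic are exact, and only oracle calls are counted.

## 3 Optimization with Anonymous Gradients

**Assumption 1 (Smoothness).** Every $f_i$ is geodesically $L$-smooth.

**Assumption 2 (Initial gap).** The initial point satisfies $f(x_0)-\inf f\le M$.

### 3.1 General smooth nonconvex functions

Along a path, the transported component gradients form $n$ Lipschitz curves in one vector space. An oracle call shows the position of a random curve at a time of our choice.

Appendix A constructs a subroutine $\mathrm{Diff}(\delta,\beta)$ for $1$-Lipschitz curves $g_1,\dots,g_n$ on $[0,1]$ with mean $\bar g$. With probability at least $1-\beta$, it estimates $\bar g(1)-\bar g(0)$ to within $\delta$ using $\tilde O(n^{5/4}/\delta)$ calls. At a fixed absolute accuracy, its cost is therefore linear in the length of the path. Algorithm 1 applies it to dyadic pieces of the trajectory.

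> **Algorithm 1.** Anonymous-Descent$(x_0,M,\epsilon,\beta)$
>
> Set $T=\lceil 8ML/\epsilon^2\rceil$, $b=1+\lfloor\log_2T\rfloor$ and $\eta=\epsilon/(2L)$.
>
> Compute an estimate $v_0$ of $\nabla f(x_0)$ by Lemma 1, with failure probability $\beta/2$.
>
> For $k=1,\dots,T$:
> 1. If $\|v_{k-1}\|\le3\epsilon/4$, return $x_{k-1}$.
> 2. Set $x_k=\mathrm{Exp}_{x_{k-1}}(-\eta v_{k-1}/\|v_{k-1}\|)$.
> 3. Let $r$ be the largest power of two dividing $k$. Let $c:[0,1]\to\mathcal M$ trace the last $r$ steps at constant speed.
> 4. Run Diff on the curves $g_i(t)=\frac2{r\epsilon}\Gamma_{c(t)}^{x_k}\nabla f_i(c(t))$, with transport along $c$, and set
> $$v_k=\Gamma_{x_{k-r}}^{x_k}v_{k-r}+\tfrac{r\epsilon}2\,\mathrm{Diff}\big(\tfrac1{2rb},\tfrac\beta{2T}\big).$$
>
> Return $x_T$.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for $\beta\in(0,1/2)$, Algorithm 1 returns $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $1-\beta$. Its number of anonymous gradient calls is
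$$O\Big(n^2\log\frac n\beta+n^{5/4}\,T\log^2n\,\log^2(2T)\log\frac T\beta\Big)=\tilde O\Big(n^2+\frac{n^{5/4}ML}{\epsilon^2}\Big).$$

*Proof.* See Appendix A. Diff chooses between two estimators. The first samples velocities and costs $\tilde O(n\delta^{-2})$. The second uses conservation of mass among curves that cannot be told apart, and costs $\tilde O(n^{4/3}\delta^{-2/3})$. The costs cross at $\delta=n^{-1/4}$, where both equal $n^{5/4}/\delta$. ∎

### 3.2 Gradient-dominated functions

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $f$ is $\tau$-gradient dominated. For $\epsilon\le M/2$ and $\beta\in(0,1/2)$, restarting Algorithm 1 gives $f(x)-\inf f\le\epsilon$ with probability at least $1-\beta$. It uses $\tilde O((n^2+n^{5/4}\kappa)\log(M/\epsilon))$ anonymous gradient calls.

The proof is in Appendix B.

### 3.3 Lower bounds

We call an algorithm *valid* if it outputs $x$ with $\|\nabla f(x)\|\le\epsilon$, with probability at least $2/3$, on every Euclidean instance of any dimension that satisfies Assumptions 1 and 2.

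**Theorem 3 (Gradient oracle).** For every $\gamma>0$ there are $c_\gamma,n_\gamma>0$ with the following property. If $n\ge n_\gamma$ and $ML\ge2\epsilon^2$, every valid algorithm for the anonymous gradient oracle makes, in the worst case, at least
$$c_\gamma\Big(n^2+\frac{n^{5/4-\gamma}ML}{\epsilon^2}\Big)$$
calls.

*Proof.* See Appendix C. We arrange the component gradients as two large piles joined by a conveyor belt. The belt makes about $\sqrt n$ random moves over a distance of about $n^{1/4}$ descent steps. Reading the direction of one move takes almost $n$ calls. Detecting the net transfer by sampling the piles takes about $n^{3/2}$ calls. Either way, learning the net transfer costs almost $n^{3/2}$, and the objective forces the algorithm to learn it before moving on. ∎

The instances behind the second term satisfy $\|\nabla f_i-\nabla f\|=O(n^{3/4}\epsilon)$ everywhere. A fixed positive variance bound therefore does not reduce this term as $\epsilon\to0$.

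**Theorem 4 (First-order oracle).** There are universal $c,n_0>0$ with the following property. If $n\ge n_0$ and $ML\ge2\epsilon^2$, every valid algorithm for the anonymous first-order oracle makes, in the worst case, at least
$$c\Big(n^2+\frac{n}{\log^4n}\cdot\frac{ML}{\epsilon^2}\Big)$$
calls.

The proof is in Appendix D.

## 4 Discussion

For anonymous gradients, the optimal amortized cost of a descent step is $n^{5/4}$, up to logarithms and a factor $n^{o(1)}$. With indices it is $n^{1/2}$. As for R-SPIDER, curvature does not enter, because gradients are compared only along the path already taken.

Two questions remain open. First, we have not determined the exponent when function values are returned. Values can distinguish the components on our belt, so the proof of Theorem 3 does not extend to that oracle. Second, our algorithm is a statement about information and is not meant to be practical. It tests vectors for equality and uses extremely small finite differences. We have not studied how the complexity depends on the precision of the oracle.

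# Appendix

## A Proof of Theorem 1

Let $g_1,\dots,g_n$ be $1$-Lipschitz curves from $[0,1]$ to a Euclidean space, with mean $\bar g$. A *draw* at time $t$ returns $g_i(t)$ for a fresh, hidden, uniform $i$. Fix $\delta\in(0,1]$.

**Lemma 1 (Rounding [4]).** With probability at least $1-\beta$, a set of $\lceil2n^2\ln(2n/\beta)\rceil$ draws at $t$ determines $\bar g(t)$ exactly.

*Proof.* There are at most $n$ possible answers, and their probabilities are multiples of $1/n$. By Hoeffding's inequality and a union bound, all empirical frequencies have error below $1/(2n)$ with probability at least $1-\beta$. Round them to multiples of $1/n$. ∎

The next two estimators each have an integer parameter $m$. A *snapshot* at $t$ is the set of distinct answers among $\lceil n\ln(40nm)\rceil$ draws at $t$. It is *complete* if it equals $\{g_1(t),\dots,g_n(t)\}$. Any $m+1$ snapshots are all complete with probability at least $0.95$. If an incomplete snapshot makes a later instruction undefined, the estimator returns zero.

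*First*, we estimate the increment from velocities.

**Lemma 2.** With probability at least $3/4$, one can estimate $\bar g(1)-\bar g(0)$ to within $\delta$ from $O(n\delta^{-2}\log(n/\delta))$ draws.

*Proof.* Put $m=\lceil100/\delta^2\rceil$ and $\rho=\delta/6$. Average the outputs of $m$ independent trials of the following form.

1. Choose $t$ uniformly in $[0,1]$ and, independently, $\ell$ uniformly in $\{1,\dots,20mn^2\}$. Set $h=\rho^\ell$ and $t'=\min\{t+h,1\}$.
2. Take a snapshot at $t$ and one draw $p'=g_i(t')$.
3. Output $(p'-p)/h$, where $p$ is a snapshot point nearest to $p'$.

For fixed $t$, the curves have fewer than $n^2$ pairwise distances, and the intervals $(2\rho^{\ell+1},2\rho^\ell]$ are disjoint. So with probability at least $0.95$, no trial has a pairwise distance in $(2\rho h,2h]$.

Suppose that this holds and that the snapshots are complete. Then $\|p-p'\|\le\|g_i(t)-p'\|\le h$. Hence $\|p-g_i(t)\|\le2h$, and therefore $\|p-g_i(t)\|\le2\rho h$. Each output is thus within $2\rho$ of
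$$Y=\frac{g_i(t')-g_i(t)}h .$$

The variables $Y$ of the $m$ trials are independent and satisfy $\|Y\|\le1$. Moreover,
$$\mathbb E[Y\mid h]=\bar g(1)-\frac1h\int_0^h\bar g(s)\,ds,$$
which is within $\rho$ of $\bar g(1)-\bar g(0)$. By Chebyshev's inequality, their average is within $\delta/2$ of $\mathbb EY$ with probability at least $0.96$. The total error is at most $3\rho+\delta/2=\delta$, except with probability $0.14$. ∎

*Second*, we give an estimator that never identifies a curve across two times.

**Lemma 3.** With probability at least $3/4$, one can estimate $\bar g(1)-\bar g(0)$ to within $\delta$ from $O(n^{4/3}\delta^{-2/3}\log^2n)$ draws.

*Proof.* Put $\Lambda=2+2\ln n$ and $m=\lceil6(n\Lambda^2/\delta^2)^{1/3}\rceil$. We show that $O(nm\log n)$ draws suffice. If $m>n$, apply Lemma 1 at both endpoints. Otherwise take snapshots $V_s$ at the times $t_s=s/m$, $0\le s\le m$, and condition on their being complete.

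*Bundles.* For $s<m$, form the bipartite graph between $V_s$ and $V_{s+1}$ that joins points at distance at most $1/m$. Call its connected components the *bundles of level $s$*. The points $g_i(t_s)$ and $g_i(t_{s+1})$ lie in one bundle, which we denote $B_s(i)$.

A bundle of level $s-1$ and a bundle of level $s$ are *adjacent* if they share a point of $V_s$. Let $d$ be the resulting graph distance, which may be infinite. There are at most $nm\le n^2$ bundles, and the snapshots determine this graph.

We claim that for all $i,i'$ and all $s,s'<m$,
$$\|g_i(t_s)-g_{i'}(t_{s'})\|\le\frac{d(B_s(i),B_{s'}(i'))+2n}{m}.\tag{3}$$

To prove this, consider walks on pairs (curve, level) with two kinds of move.

- A *ride* keeps the curve and changes the level by one. It changes the position by at most $1/m$.
- A *hop* keeps the level $s$ and switches to a curve within distance $2/m$ at time $t_s$.

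Two curves in the same bundle are joined by hops, since points of $V_s$ with a common neighbor are within distance $2/m$. Adjacent bundles are joined by one ride, along any curve through their shared point. So if the distance $d$ in (3) is finite, there is a walk from $(i,s)$ to $(i',s')$ with $d$ rides.

If the walk leaves a curve and later returns to it, replace the intervening part by rides along that curve. This removes hops and does not increase the number of rides. Repeating this leaves at most $n-1$ hops, which proves (3).

*A slowly varying center.* For each bundle $B$ of level $s$, choose a point $c(B)\in B\cap V_s$. Define
$$\pi_B(B')=\frac{e^{-d(B,B')/n}}{Z_B},\qquad \Psi(B)=\sum_{B'}\pi_B(B')\,c(B'),$$
where $Z_B\ge1$ normalizes $\pi_B$ to a probability distribution.

The entropy of $\pi_B$ equals $\mathbb E_{\pi_B}[d(B,\cdot)]/n+\ln Z_B$, and it is at most $2\ln n$. Hence $\mathbb E_{\pi_B}[d(B,\cdot)]\le2n\ln n$. For $B=B_s(i)$, inequality (3) now gives
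$$\sum_{B'}\pi_B(B')\,\|c(B')-g_i(t_s)\|\le\frac{n\Lambda}m.\tag{4}$$

If $\tilde B$ is adjacent to $B$, then $e^{-2/n}\pi_B\le\pi_{\tilde B}\le e^{2/n}\pi_B$. Since $\pi_{\tilde B}-\pi_B$ has total mass zero,
$$\|\Psi(\tilde B)-\Psi(B)\|=\Big\|\sum_{B'}(\pi_{\tilde B}-\pi_B)(B')\,\big(c(B')-g_i(t_s)\big)\Big\|\le(e^{2/n}-1)\frac{n\Lambda}m\le\frac{4\Lambda}m.\tag{5}$$

*The estimator.* For every $i$,
$$g_i(1)-g_i(0)=\big[\Psi(B_0(i))-g_i(0)\big]+\sum_{s=1}^{m-1}\big[\Psi(B_s(i))-\Psi(B_{s-1}(i))\big]+\big[g_i(1)-\Psi(B_{m-1}(i))\big].$$
Each bracket is a known function of a single position $g_i(t_s)$. Its mean over $i$ can therefore be estimated without bias from fresh anonymous draws.

By (4), the first and last brackets have norms at most $n\Lambda/m$ and $2n\Lambda/m$. Use $nm$ draws for each of these two, and $n$ draws for each other bracket. By (5) and $m\le n$, the mean squared error is at most
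$$\frac{5n\Lambda^2}{m^3}+\frac{16\Lambda^2}{nm}\le\frac{21n\Lambda^2}{m^3}\le\frac{\delta^2}{10}.$$
Including incomplete snapshots, the failure probability is at most $0.15$. ∎

We can now define $\mathrm{Diff}(\delta,\beta)$. Use Lemma 2 if $\delta\ge n^{-1/4}$ and Lemma 3 otherwise, with accuracy $\delta/3$. Repeat $O(\log(1/\beta))$ times. Return an estimate that lies within $2\delta/3$ of more than half of the estimates, or zero if there is none.

With probability at least $1-\beta$, more than half of the estimates have error at most $\delta/3$. The returned estimate then has error at most $\delta$. In both cases the number of draws is
$$O\big(n^{5/4}\delta^{-1}\log^2n\,\log(1/\beta)\big).\tag{6}$$

*Finally*, we analyze the descent.

*Proof of Theorem 1.* The path in step 3 has length $r\epsilon/(2L)$. The curves in step 4 are therefore $1$-Lipschitz, and one draw costs one oracle call. The path is fixed before Diff makes its draws. By a union bound, the initialization and all calls to Diff succeed with probability at least $1-\beta$. We work on this event.

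Parallel transport is an isometry, so
$$\|v_k-\nabla f(x_k)\|\le\|v_{k-r}-\nabla f(x_{k-r})\|+\frac{\epsilon}{4b}.$$
Passing from $k$ to $k-r$ removes a one from the binary expansion of $k$. Hence every $v_k$ has error at most $\epsilon/4$, and a point returned in step 1 satisfies $\|\nabla f\|\le\epsilon$.

If step 1 does not return, (2) gives
$$f(x_{k-1})-f(x_k)\ge\eta\Big(\|v_{k-1}\|-\frac\epsilon4\Big)-\frac{L\eta^2}2>\frac{\epsilon^2}{8L}.$$
By Assumption 2, this cannot happen $T$ times.

The values of $r$ over $k\le T$ sum to at most $Tb$. Summing (6) with $\delta=1/(2rb)$ and adding the cost of Lemma 1 gives the stated number of calls. ∎

## B Proof of Theorem 2

Let $K=\lceil\log_2(M/\epsilon)\rceil$. For $t=1,\dots,K$, run Algorithm 1 from the previous output. Use the gap bound $2^{1-t}M$, the accuracy $(2^{-t}M/\tau)^{1/2}$ and the failure probability $\beta/K$.

By gradient domination, a successful stage $t$ ends with gap at most $2^{-t}M$, which is the bound needed by the next stage. Every stage has $T=\lceil8\kappa\rceil$. Theorem 1 and a union bound finish the proof. ∎

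## C Proof of Theorem 3

We use one standard fact. Suppose that an experiment tosses at most $S$ coins with values $\pm1$, and that each has conditional mean at most $\alpha$ in absolute value, given the hidden variables and the past. Replacing them by fair coins changes the joint law of the hidden variables and the observations by at most
$$\alpha\sqrt S\tag{7}$$
in total variation. Indeed, each toss contributes at most $\alpha^2$ to the relative entropy, and Pinsker's inequality applies.

The term $n^2$ comes from the argument of [1].

**Lemma 4.** If $ML\ge2\epsilon^2$, every valid algorithm for either oracle needs $\Omega(n^2)$ calls.

*Proof.* Let $n'\in\{n-1,n\}$ be odd. Choose signs $s_1,\dots,s_{n'}$ whose sum is a fair sign $\xi$, and put $s_n=0$ if $n'<n$. On $\mathbb R$, take $x_0=0$ and $f_i(x)=\frac L2x^2+2\epsilon ns_ix$.

The initial gap is $2\epsilon^2/L$, and any $\epsilon$-stationary point determines $\xi$. A call reveals only $s_i$. By (7), at most $n'^2/400$ calls give success probability at most $0.55$. ∎

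For the main term, put $D=\lceil3\log_2n\rceil$.

**Definition 3.** Let $400\le G\le w/2$. A *$(w,G,S)$-gadget* is a random family of $1$-Lipschitz functions $p_1,\dots,p_{n'}:[0,w]\to\mathbb R$, with $n'\le n/D$ fixed, that has the following properties. Write $\bar p=\frac1n\sum_{i\le n'}p_i$.

- **(G1)** The values $p_i(0)=p_i(w)$ are not random, and they sum to zero.
- **(G2)** We have $|\bar p|\le G/2$, and $\bar p$ is constant on $[w/2-G,w/2+G]$. This constant is the *secret*.
- **(G3)** A player faces $D$ independent copies. The player makes at most $S$ adaptive anonymous draws, choosing the copy and the time for each, and then lists at most $S$ vectors in $\mathbb R^D$. For every strategy, the probability that some listed vector is within $2$ of the vector of secrets in every coordinate is at most $0.1$.

*First*, we turn gadgets into hard objectives.

**Lemma 5.** There is a universal $c>0$ such that, if a $(w,G,S)$-gadget exists, every valid algorithm that makes at most $Q$ anonymous gradient calls satisfies
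$$Q+1>\frac{JS}{10D},\qquad\text{where } J=\Big\lfloor\frac{c\,ML}{\epsilon^2DGw}\Big\rfloor .$$

*Proof.* Assume $J\ge1$. We construct an instance with smoothness $O(1)$ and rescale it at the end.

*Variables.* The variables are $y\in\mathbb R^D$ and $z_1,\dots,z_J\in\mathbb R^d$, where $d=40J(Q+1)$. The initial point is the origin.

For $1\le k\le J$, *window $k$* is the interval $((k-1)w,kw)$. Put $c_k=(k-\frac12)w$ for $1\le k\le J+1$. Choose $D$ disjoint populations of $n'$ components each.

For each population $a$, place an independent gadget on each window. By (G1), these concatenate to $1$-Lipschitz functions $p_i$, which we extend to $\mathbb R$ as constants. Let $P_i(t)=\int_0^tp_i$. Let $y_k^*\in\mathbb R^D$ be $c_k\mathbf 1$ minus the vector of secrets of window $k$.

Choose independent uniform unit vectors $e_1,\dots,e_J\in\mathbb R^d$, and put
$$\rho(z)=\sqrt{1+\|z\|^2},\qquad u_k=\langle e_k,z_k\rangle-\tfrac12\rho(z_k).$$

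*The objective.* Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put $U=DGw$. We use the following functions.

- The switch $\omega(u)=\chi(u/U-1)$ vanishes for $u\le U$ and equals $1$ for $u\ge2U$.
- The function $\phi(u)=40\chi((u+4)/8)$ takes values in $[0,40]$ and has $\phi'\ge5$ on $[-2,2]$.
- The function $\psi$ is given by $\psi(0)=0$ and $\psi'(u)=4\max\{0,\min\{u,1,2U+1-u\}\}$.
- The function $H$ is given by $H(0)=0$ and $H'(t)=\max\{-G,\min\{t,G\}\}$.
- The difference $\Delta_k(t)=H(t-c_{k+1})-H(t-c_k)-Gw$ takes values in $[-2Gw,0]$.
- The bump $R_k(y)=\chi(2-\|y-y_k^*\|^2)$ equals $1$ within distance $1$ of $y_k^*$ and vanishes beyond distance $\sqrt2$.

By (G2), the support of $R_k$ lies in the box $\|y-c_k\mathbf1\|_\infty<G$. These boxes are disjoint.

With the conventions $\omega(u_0)=1$ and $\omega(u_{J+1})=0$, set
$$F=\sum_{a=1}^DH(y_a-c_1)+\sum_{k=1}^J\Big[\rho(z_k)-\psi(u_k)+\omega(u_k)\sum_{a=1}^D\Delta_k(y_a)-\big(\omega(u_{k+1})+\omega(u_{k-1})R_k(y)\big)\phi(u_k)\Big].$$
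Let $f_i=F+P_i(y_a)$ if $i$ belongs to population $a$, and let $f_i=F$ otherwise. Then
$$f=F+\sum_ah_a(y_a),$$
where $h_a(0)=0$, $|h_a'|\le G/2$, and $h_a'$ vanishes outside $[0,Jw]$.

*Smoothness and gap.* Regard $F-\sum_k\rho(z_k)$ as a function of $(y,u)$, and write $-\mu_k$ for its partial derivative in $u_k$. Every term is nonincreasing in every $u_k$. Also $\omega'\sum_a|\Delta_k|\le3$. Hence $0\le\mu_k\le C$ for a universal $C$.

The gradient of this function of $(y,u)$ is $O(1)$-Lipschitz, for three reasons.

- The bumps $R_k$ have disjoint supports.
- Each $u_k$ interacts with no other $u_l$ except $u_{k\pm1}$, and $|\omega''|\sum_a|\Delta_k|\le12/U$.
- Each $y_a$ has $\Delta_k'(y_a)\ne0$ for at most two values of $k$. So the terms $\omega(u_k)\Delta_k(y_a)$ contribute a bounded diagonal Hessian in $y$, and a mixed block of norm at most $3G\sqrt{2D}/U=O(1)$.

The functions $u_k$ and $\rho(z_k)$ have bounded first and second derivatives and depend on separate blocks. By the chain rule, every $f_i$ is $\ell_0$-smooth for a universal $\ell_0$.

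The ranges listed above give $f(0)-\inf f\le C_0JU$ for a universal $C_0$.

*Stationary points.* We claim that
$$\|\nabla f\|<\tfrac12\quad\Longrightarrow\quad u_J>2U.\tag{8}$$

Assume $\|\nabla f\|<1/2$. We have
$$\nabla_{z_k}f=\nabla\rho(z_k)-\mu_k\nabla u_k,\qquad\|\nabla\rho\|\le1,\qquad\|\nabla u_k\|\ge\tfrac12.$$
Thus $\mu_k<3$. Since $\mu_k\ge\psi'(u_k)$, this excludes $u_k\in[1,2U]$.

If $u_k\le-2$, then $\|z_k\|\ge1$ and $\langle\nabla u_k,z_k\rangle=u_k+1/(2\rho(z_k))<0$. The radial derivative of $f$ in $z_k$ is then at least $\|z_k\|/\rho(z_k)>1/2$, which is impossible. So each $k$ is either *off*, meaning $-2<u_k<1$, or *on*, meaning $u_k>2U$.

If $k$ is off, then
$$3>\mu_k\ge5\big(\omega(u_{k+1})+\omega(u_{k-1})R_k(y)\big).$$
In particular, every index after an off index is off.

Suppose that some index is off, and let $k$ be the first. Then $R_k(y)<1$, so $\|y-y_k^*\|>1$. As a function of $y$, up to a constant,
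$$f=\sum_a\big[H(y_a-c_k)+h_a(y_a)\big]-\sum_{l\le k}R_l(y)\phi(u_l).$$
The gradient of the last sum has norm at most $40\cdot3\sqrt2<170$. There are two cases.

- If $|y_a-c_k|\ge G$ for some $a$, then $|\partial_{y_a}f|\ge G/2-170>1$.
- Otherwise (G2) shows that the first sum has gradient $y-y_k^*$. The bump contributes a nonnegative multiple of this vector, so $\|\nabla_yf\|>1$.

Both cases are contradictions, which proves (8).

*Some window is missed.* Count the output as a last query, and suppose that $Q+1\le JS/(10D)$. A query *touches* window $k$ if some $y_a$ lies in that window. Each query touches at most $D$ windows. So there is a $k$ whose expected number of touches, over the random instance and the run, is at most $S/10$. This window is touched more than $S$ times with probability at most $0.1$.

Let $F^\circ$ be $F$ with every term that involves any of $u_k,\dots,u_J$ deleted. The terms $\rho(z_l)$ are kept. The function $F^\circ$ depends neither on $e_k,\dots,e_J$ nor on the gadgets of window $k$.

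Call a point *revealing* if $\|y-y_k^*\|<\sqrt2$, or if $u_l>0$ for some $l\ge k$. At every other point, $F$ and $F^\circ$ have the same value and gradient.

Run the algorithm with $F^\circ$ in place of $F$, and stop it just before the $(S+1)$-st touch of window $k$. With the same randomness, this run agrees with the real run up to and including the first revealing query, unless it stops earlier.

A player in (G3) can simulate the modified run. The player samples all other windows and $e_1,\dots,e_{k-1}$. At each call, the player samples the population of the hidden index. A draw is needed only if this is some population $a$ and $y_a$ lies in window $k$. For each touching query, the player lists $c_k\mathbf1-y$. Any query with $\|y-y_k^*\|<\sqrt2$ touches window $k$, so by (G3) such a query occurs with probability at most $0.1$.

The modified run is independent of $e_k,\dots,e_J$. The event $u_l>0$ requires $\langle e_l,z_l\rangle>\|z_l\|/2$, which has probability at most $4/d$ by Chebyshev's inequality. A union bound over queries and indices gives at most $0.1$.

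So with probability at least $0.7$, the real run has no revealing query. By (8), its output then has $\|\nabla f\|\ge1/2$. By averaging, the same holds for some fixed instance.

*Scaling.* Replace $f_i(x)$ by $(Ls^2/\ell_0)f_i(x/s)$, where $s=4\ell_0\epsilon/L$. The components become $L$-smooth, and gradients are multiplied by $4\epsilon$. The gap is at most $16\ell_0C_0JU\epsilon^2/L$, which is at most $M$ for $c=1/(16\ell_0C_0)$. The algorithm is therefore not valid. ∎

*Second*, we construct the belt.

**Lemma 6.** Fix an integer $q\ge2$. For all large $n$ there is a $(w,G,S)$-gadget with
$$w=O_q(n^{1/4}\log n),\qquad G=30\ln n,\qquad S=\lfloor n^{3/2-1/q}\rfloor.$$

*Proof.* Asymptotic notation refers to $n\to\infty$ with $q$ fixed.

*Multiplicities.* For each $m=1,\dots,q$, create $\binom qm q!/m$ *types* with weight $m$ and sign $(-1)^{m-1}$. Denote the weight and sign of type $r$ by $m_r$ and $\sigma_r$. The $q$-th finite difference of a polynomial of degree below $q$ vanishes. Therefore
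$$\sum_r\sigma_rm_r=q!,\qquad\sum_r\sigma_rm_r^s=0\quad(2\le s\le q).\tag{9}$$
Put $m_*=\sum_rm_r$, and set
$$N=\Big\lfloor\frac n{3Dm_*}\Big\rfloor,\qquad K=\lceil\sqrt n\rceil,\qquad\lambda=\frac{12n}{Nq!\sqrt K},\qquad w=6K\lambda+2G.$$
Then $N=\Theta(n/\log n)$ and $w=O(n^{1/4}\log n)$.

*Motion.* Take fair signs $\xi_1,\dots,\xi_K$ with partial sums $W_c$, conditioned on $\max_c|W_c|\le\sqrt K\ln n$. By Hoeffding's maximal inequality, the conditioning event has probability at least $1-2e^{-(\ln n)^2/2}$. Also take independent variables $\theta_{c,r,l}$, uniform on $[0,1)$, for $c\le K$, all types $r$, and $l\in\{0,\dots,N-1\}$.

For each pair $(r,l)$ we define a real path $v_{r,l}$ that starts at $l$. Divide $[0,3K\lambda]$ into $K$ *cells* of length $3\lambda$. The path enters cell $c$ at the integer $v=l+\sigma_rW_{c-1}$. With $\theta=\theta_{c,r,\,v\bmod N}$, it moves linearly in three phases of duration $\lambda$:
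$$v\ \longrightarrow\ v+\theta\ \longrightarrow\ v+\theta+\sigma_r\xi_c\ \longrightarrow\ v+\sigma_r\xi_c .$$
After the last cell, the path rests for time $2G$ and then retraces its motion. We always have $|v_{r,l}-l|\le\sqrt K\ln n+1<N$.

Let $[\,\cdot\,]$ denote clipping to $[0,N]$. For each pair $(r,l)$ and each $j\in\{-1,0,1\}$, the gadget contains $m_r$ copies of
$$p(t)=\lambda\big([v_{r,l}(t)+jN]-\nu_0\big).$$
The constant $\nu_0$ is chosen so that the initial values sum to zero. There are $3Nm_*\le n/D$ functions. They are $1$-Lipschitz, they are bounded by $\lambda N=O(n^{3/4})$, and they satisfy (G1).

For $-N\le v\le2N$, we have $[v-N]+[v]+[v+N]=N+v$. Hence
$$\bar p=\frac\lambda n\sum_{r,l}m_r(v_{r,l}-l).$$
By (9), $|\bar p|\le\frac{12}{\sqrt K}(\max_c|W_c|+m_*/q!)\le G/2$. During the rest, $\bar p=12W_K/\sqrt K$. This proves (G2).

*Removing the piles.* It remains to prove (G3). By the rest and the retracing, we may assume that every draw is made in a cell. We assign each boundary time to one adjacent cell.

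Exactly one of $v-N$, $v$ and $v+N$ lies in $[0,N)$. So a draw is of one of two kinds, and we tell the player which.

- With probability $1/3$ it is a *belt draw*. It reveals $v_{r,l}(t)\bmod N$, where $(r,l)$ is chosen with probability $m_r/(Nm_*)$.
- With probability $2/3$ it is a *pile draw*, which reveals $0$ or $N$.

A pile draw is a fair coin unless the selected path lies outside $[0,N)$. That event has probability $O(\sqrt K\log n/N)=O(n^{-3/4}\log^2n)$. By (7), making all pile draws fair changes probabilities by $o(1)$.

We then remove the conditioning on the signs in all $D$ copies, at a further cost of $o(1)$. Now the $DK$ cells are independent. The belt draws in a cell depend only on its own sign and its own variables $\theta$.

*Quiet cells reveal nothing.* Call a cell *quiet* if no $q+1$ of the belt positions observed in it lie in one arc $[l-1,l+2]$ of $\mathbb R/N\mathbb Z$, with $l$ an integer. This is a property of the transcript. We claim:

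> **(∗)** Fix all signs. If $A$ is a set of transcripts in which cell $c$ is quiet, then flipping $\xi_c$ does not change the probability of $A$.

By partitioning $A$, we may assume that its transcripts have exactly $k$ belt draws in cell $c$. Fix all randomness outside this cell, including the player's.

Encode a trajectory in the cell by a pair $(\sigma,z)\in\{\pm1\}\times[0,N)$. This pair stands for the motion
$$\lfloor z\rfloor\to z\to z+\sigma\to\lfloor z\rfloor+\sigma\pmod N.$$
The $k$ sampled trajectories have joint law $\mathbb E[\nu^{\otimes k}]$, where
$$\nu=\sum_{r,l}\frac{m_r}{Nm_*}\,\delta_{(\xi_c\sigma_r,\ l+\theta_{c,r,l})}.$$
The indicator of $A$ is a function of these $k$ trajectories.

Let $C_s^{\xi_c}$ be the $s$-th cumulant measure of $\nu$. It is the finite signed measure whose value on $A_1\times\dots\times A_s$ is the joint cumulant of $\nu(A_1),\dots,\nu(A_s)$. The moment-cumulant formula reads
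$$\mathbb E[\nu^{\otimes k}]=\sum_\pi\ \bigotimes_{B\in\pi}C^{\xi_c}_{|B|},\tag{10}$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$.

Cumulants add over independent summands and are homogeneous of degree $s$. Thus
$$C_s^{\xi}=\sum_r\Big(\frac{m_r}{Nm_*}\Big)^sE_s^{\,\xi\sigma_r},$$
where $E_s^\sigma$ is the sum over $l$ of the $s$-th cumulant measures of $\delta_{(\sigma,\,l+\theta)}$. We now examine the blocks $B$ of a partition in (10).

- *Blocks of size $s>q$.* The measure $C_s^\xi$ is carried by tuples of trajectories with a common value $l=\lfloor z\rfloor$. These trajectories stay in $[l-1,l+2]$, so the cell is not quiet. A partition with such a block contributes zero to $A$.
- *Blocks of size $2\le s\le q$.* By (9),
$$C_s^+-C_s^-=(Nm_*)^{-s}\Big(\sum_r\sigma_rm_r^s\Big)(E_s^+-E_s^-)=0.$$
- *Singletons.* Under $C_1^\pm$, the variable $z$ is uniform given $\sigma$. The law of the position at any fixed time is then independent of $\sigma$. In the first phase $\sigma$ plays no role, in the second the position is uniform, and in the third its law is invariant under integer shifts.

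For a singleton, fix the other $k-1$ trajectories. The time of this draw is determined by the earlier draws, and the transcript depends on this trajectory only through its position at that time. By Fubini's theorem, we may therefore replace $C_1^+$ by $C_1^-$, one singleton at a time, without changing the integral of $\mathbf 1_A$. This proves (∗).

The prior on the signs is uniform. By (∗), the posterior is almost surely invariant under flipping the sign of any quiet cell. So, given the transcript and the signs of the other cells, the signs of the quiet cells are independent and fair.

*Most cells are quiet.* Put $S_1=\lceil4n^{1-1/q}\rceil$. At most $S/S_1\le K/4$ cells receive more than $S_1$ belt draws.

Given the hidden variables and the past, a belt draw lands in a given arc with probability at most $7/N$. Hence the first $S_1$ belt draws in a cell violate quietness with probability at most
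$$N(7S_1/N)^{q+1}=O(n^{-1/q}\log^{q+1}n).$$
The expected number of such cells among all $DK$ is $o(K)$. By Markov's inequality, with probability $1-o(1)$, every copy has at least $K/2$ quiet cells.

*Guessing the secrets.* Condition on such a transcript and on the signs of the cells that are not quiet. The $D$ sums $W_K$ are then independent. Each has fixed parity and takes any given value with probability at most $\sqrt{2/K}$.

A given number is within $2$ of $12W_K/\sqrt K$ for at most $\sqrt K/6+1$ values of $W_K$. For $K\ge36$, this event has probability at most $1/2$. The player's list therefore succeeds with conditional probability at most $S2^{-D}=o(1)$. Adding the earlier $o(1)$ terms proves (G3) for large $n$. ∎

*Finally*, we combine the lemmas.

*Proof of Theorem 3.* Choose an integer $q\ge2$ with $1/q<\gamma$. Apply Lemma 5 to the gadget of Lemma 6, for which $DGw=O_q(n^{1/4}\log^3n)$. If $J\ge1$, then
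$$Q=\Omega_q\Big(\frac{n^{5/4-1/q}}{\log^4n}\cdot\frac{ML}{\epsilon^2}\Big).$$
If $J=0$, then $ML/\epsilon^2=O_q(n^{1/4}\log^3n)$, and the term $n^2$ dominates the claimed bound. In both cases Lemma 4 supplies the term $n^2$. ∎

## D Proof of Theorem 4

Lemma 5 also holds for the anonymous first-order oracle if the gadget meets two further conditions:

1. $\int_0^wp_i=0$ for every $i$.
2. (G3) holds when a draw returns the pair $(\int_0^tp_i,\ p_i(t))$.

By the first condition, every $P_i$ vanishes at the endpoints of every window. So its values outside window $k$ do not depend on that window, and its values inside are supplied by the draws. The simulation in the proof of Lemma 5 then goes through unchanged.

We construct such a gadget with $G=400$ and $w=3(6n+2G)$. Define a function $a$ on the middle third of $[0,w]$ as follows: it rises from $0$ to $3n$ with slope one, stays there for time $2G$, and falls back to $0$. On the first third, let $a$ be the negative of this shape. On the last third, let $a=0$.

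Let $n'$ be the largest odd integer not exceeding $n/D$. Choose signs $s_1,\dots,s_{n'}$ whose sum is a fair sign $\xi$, and put $p_i=s_ia$. Then (G1), (G2) and the first condition hold, and the secret is $3\xi$.

A draw, including its integral, reveals only $s_i$, which is a coin with mean $\xi/n'$. Put $S=\lfloor n'^2/400\rfloor$. By (7), making these coins fair changes probabilities by at most $0.05$. With fair coins, each listed vector succeeds with probability at most $2^{-D}$. Since $S2^{-D}\le1/n$, the second condition holds for large $n$.

Here $S=\Omega(n^2/\log^2n)$ and $DGw=O(n\log n)$. If $J\ge1$, Lemma 5 gives
$$Q=\Omega\Big(\frac n{\log^4n}\cdot\frac{ML}{\epsilon^2}\Big).$$
If $J=0$, this expression is $O(n^2)$. In both cases Lemma 4 completes the proof. ∎
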